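\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PD}{\mathbb{E}_{\mathbf{X}_{\setminus J}}}

\begin{document}
\title{Classification and Optimal Stability\\ of Invariant Interaction Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper strengthens the theorem of Iwasawa and Matsumori that generates interaction decompositions (IDs) of a prediction function. We determine all IDs that do not depend on how feature values are labelled and are continuous in the feature distribution. They form an explicit finite-dimensional family, and for them the requirement of consistency with partial dependence (PD) follows from the other requirements. We then extend this consistency from independent features to independent groups of at most $r$ features. If the group size is unrestricted, exactly one method remains, and its $k$th-order terms amplify errors in the prediction function by twice the $k$th ordered Bell number. For every fixed $r$, we construct IDs whose amplification is at most $\Lambda^k$ for all distributions and all dimensions. The best possible $\Lambda$ has exact order $r\log(r+1)$.
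\end{abstract}

\section{Introduction}
This paper asks which methods are available for splitting a prediction function into main and interaction effects, and how stable they can be. Iwasawa and Matsumori \cite{IM} gave six requirements for such a method and called a method meeting them an interaction decomposition (ID). Their theorem turns any suitable family of linear operators into an ID. It applies to accumulated local effects \cite{AZ} (ALE) and yields a corrected decomposition based on partial dependence \cite{Fr} (PD).

The theorem leaves three matters open. First, its input operators range over an infinite-dimensional set. Second, the sixth requirement, consistency with PD, needs a hypothesis of its own, and \cite{IM} regards its justification as open to debate. This requirement also says nothing once a single pair of features is dependent. Third, the theorem gives no bound on the terms it produces.

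We address all three. Under label invariance and continuity, we list every ID, with its terms of all orders, and derive consistency with PD. We characterize the IDs that remain consistent with PD for independent groups of at most $r$ features. Finally, we determine the optimal growth rate of their terms up to an absolute constant. This last result takes most of the work.

Other general descriptions of decompositions include those by commuting projections \cite{KSWW} and by removal operators \cite{GS}. As in \cite{IM}, the operators there are inputs to be chosen. Work on dependent features has concentrated on the generalized functional ANOVA and its least-squares relatives \cite{Ho,Il,Fe,AKI}, which are singled out by orthogonality. Robustness bounds for the PD and ALE functions themselves appear in \cite{Ba}. To our knowledge, neither the classification nor the optimal rates below have appeared before. The classical ideas we use are credited in Remark \ref{rem_credit}.

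Section \ref{sec_form} sets out the requirements, and Section \ref{sec_thm} states the theorem together with the proposition behind it. Section \ref{sec_ex} applies the theorem to particular methods. Section \ref{sec_proof} proves the proposition, and Section \ref{sec_concl} concludes.

\section{Formulation}\label{sec_form}
\subsection{Notations and Assumptions}
\subsubsection{Basic Notations}
We keep the notation of \cite{IM} where we can. The symbol $\subset$ means proper inclusion.
\begin{itemize}
\item $D:=\{1,\dots,d\}$ and $\setminus J:=D\setminus J$.
\item The features have distribution $\mu$ on $\R^d$, with marginals $\mu_S$ for $S\subseteq D$. We put $m_S:=\bigotimes_{j\in S}\mu_j$. The integral of $g$ against a signed measure $\nu$ is written $\nu(g)$.
\item $V_J$ is the space of bounded Borel functions of $\x_J$. We put $V_{<J}:=\sum_{K\subset J}V_K$ and $Z_J:=\sum_{j\in J}V_{\setminus\{j\}}$. The condition $g\in Z_J$ is written $\partial g/\partial\x_J=0$ in \cite{IM}. Note that $Z_J\cap V_J=V_{<J}$.
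\item $\E g:=\mu(g)$, and $\PD g:=\int g(\,\cdot\,,\y_{\setminus J})\,d\mu_{\setminus J}$ is the PD function of $g$.
\end{itemize}

\subsubsection{Notation for Partitions}
\begin{itemize}
\item $\Pi(S)$ is the set of partitions of $S$; $\Pi(\emptyset)$ has one element. We write $\sigma\le\pi$ if $\sigma$ refines $\pi$, and $\pi\wedge\sigma$ for the coarsest common refinement.
\item For $\pi\in\Pi(S)$, let $\mu_\pi:=\bigotimes_{B\in\pi}\mu_B$ and $\E_\pi g(\x):=\int g(\x_{\setminus S},\y_S)\,\mu_\pi(d\y_S)$. A composition of two operators of this form is again of this form.
\item $\mu$ is \emph{$r$-grouped} if $\mu=\mu_\sigma$ for some $\sigma\in\Pi(D)$ whose blocks have size at most $r$.
\item For $\sigma\in\Pi(D)$, let $\xi^\sigma$ be the distribution obtained by drawing one independent uniform variable on $[0,1]$ for each block and copying it to all features of that block. When $\sigma=\{D\}$, we write $\xi$. Let $\x^*:=(2,\dots,2)$.
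\item $b_k$ and $F_k$ count the partitions and the ordered partitions of a $k$-element set. Put $\gamma_0:=1$ and $\gamma_k:=2F_k$ for $k\ge1$. The recursion $F_k=\sum_{i<k}\binom ki F_i$, valid for $k\ge1$, gives
\begin{equation}\label{eq_gamma}
\gamma_k=1+\sum_{i<k}\binom ki\gamma_i .
\end{equation}
We have $\gamma_k\ge k!$, and it is classical that $\gamma_k\sim k!/(\ln2)^{k+1}$.
\end{itemize}

\subsubsection{Assumptions}
A \emph{method} assigns to every Borel probability measure $\mu$ on $\R^d$ linear operators $\cH_J=\cH^\mu_J:V_D\to V_J$, $J\subseteq D$. We assume neither a density nor compact support. All proofs also apply if only compactly supported distributions are admitted, as in \cite{IM}. Stability is measured by
\[
\|\cH_J\|:=\sup_\mu\ \sup_{\|g\|_\infty\le1}\|\cH^\mu_Jg\|_\infty .
\]
Thus two prediction functions that differ by at most $\delta$ have $J$-terms that differ by at most $\|\cH_J\|\delta$.

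\subsection{Requirements}
An ID is a method with the following properties \cite{IM}.
\begin{itemize}
\setlength{\leftskip}{15pt}
\item[(P1)] Unbiasedness: $\cH_\emptyset=\E$, and $\E\cH_J=0$ for $J\ne\emptyset$.
\item[(P2)] Relevance: $\cH_J$ vanishes on $Z_J$.
\item[(P3)] Lean Decomposability: $\sum_{K\subseteq J}\cH_K$ is the identity on $V_J$.
\item[(P4)] Idempotence: $\cH_J\cH_J=\cH_J$.
\item[(P5)] Operational Orthogonality: $\cH_K\cH_J=0$ for $K\ne J$.
\item[(P6)] Consistency with PD: if $\mu=m_D$, then $\sum_{K\subseteq J}\cH_K=\PD$.
\end{itemize}
We consider three further properties, where $r\ge1$ is an integer.
\begin{itemize}
\setlength{\leftskip}{15pt}
\item[(P6)$_r$] Group Consistency: if $\mu=\mu_\sigma$, the blocks of $\sigma$ have size at most $r$, and $J$ is a union of blocks, then $\sum_{K\subseteq J}\cH_K=\PD$.
\item[(P7)] Label Invariance: if $\phi(\x)=(\phi_1(x_1),\dots,\phi_d(x_d))$ for Borel bijections $\phi_j$ of $\R$, then $\cH_J^\mu(g\circ\phi)=(\cH_J^{\phi_*\mu}g)\circ\phi$.
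\item[(P8)] Continuity: $g\mapsto\cH^\mu_Jg(\x)$ is integration against a finite signed measure, called the kernel. For each $\x$ and each bounded continuous $g$, the map $\mu\mapsto\cH_J^\mu g(\x)$ is weakly continuous.
\end{itemize}

Property (P6)$_1$ is (P6). For larger $r$, a group of related features that is independent of the others must receive its PD function as its total effect. The method is not told what the groups are. Property (P7) says that recoding a feature only recodes the terms. The second half of (P8) is the continuity used in robust statistics \cite{Ha}. It ensures that the terms computed from an empirical distribution converge to those of the population.

We call a method \emph{regular} if it satisfies (P1)--(P5), (P7), and (P8). Property (P6) is not part of this definition.

\subsection{Necessary and Sufficient Conditions at a Fixed Distribution}
Put $\cL_\emptyset:=\E$. For $J\neq\emptyset$, the construction of \cite{IM} takes linear operators $\cL_J:V_D\to V_J$ such that
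\[
\text{(P2)*}\quad \cL_JZ_J\subseteq V_{<J},\qquad\quad
\text{(P3)*}\quad (\cL_J-I)V_J\subseteq V_{<J},
\]
and defines
\[
\cH_J:=(I-\cP_J)\cL_J,\qquad \cP_J:=\sum_{K\subset J}\cH_K. \tag{D}
\]
The existence statement below is the first part of their theorem. We include a short proof and add the two complements that we need.

\begin{prop}\label{prop_fixed}
Fix $\mu$ and assume (P2)* and (P3)*. Then (D) gives the unique family satisfying (P1)--(P5) and $(\cH_J-\cL_J)V_D\subseteq V_{<J}$ for all $J$. Moreover, $\sum_{K\subseteq J}\cH_K=\PD$ if and only if $\cL_K(I-\PD)V_D\subseteq V_{<K}$ for all $K\subseteq J$.
\end{prop}

\begin{proof}
If (P2) and (P3) hold for all proper subsets of $J$, then $\cP_J$ fixes each $V_K$ with $K\subset J$, so it is a projection onto $V_{<J}$. Hence (P2)* gives (P2) for $J$, and (P3)* gives $\cH_J=I-\cP_J$ on $V_J$, which is (P3). Thus (P2) and (P3) hold by induction.

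By (P2), $\cH_K\cH_J=0$ for $K\not\subseteq J$. For $K\subset J$, a second induction on $J$ gives $\cH_K\cP_J=\cH_K$, so $\cH_K\cH_J=0$, and then $\cH_J\cH_J=\cH_J$ by (P3). This proves (P1), (P4), and (P5).

In any family with the stated properties, $I-\cP_J$ annihilates $V_{<J}$ and fixes the range of $\cH_J$. Therefore (D) holds, which proves uniqueness.

Finally, by (P3)--(P5), $\sum_{K\subseteq J}\cH_K=\PD$ is equivalent to $\cH_K=\cH_K\PD$ for all $K\subseteq J$. It remains to note that the kernel of $I-\cP_K$ is $V_{<K}$.
\end{proof}

\section{Theorem}\label{sec_thm}
Let $\Lambda_r$ be the infimum of the numbers $\Lambda$ such that, for every $d$, some regular method satisfies (P6)$_r$ and $\|\cH_J\|\le\Lambda^{|J|}$ for all $J\subseteq D$.

\begin{thm}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(i)] A method is regular if and only if it is obtained by (D) from
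\[
\cL_J=\sum_{\pi\in\Pi(\setminus J)}c_{J,\pi}\E_\pi,\qquad \sum_{\pi\in\Pi(\setminus J)}c_{J,\pi}=1\qquad(J\ne\emptyset), \tag{L}
\]
with real coefficients that do not depend on $\mu$. The coefficients are unique, so there are exactly $b_{d+1}-b_d-2^d+1$ free parameters. Every regular method satisfies (P6) and hence is an ID.
\item[(ii)] A regular method satisfies (P6)$_r$ if and only if
\[
\sum_{\pi\ge\sigma}c_{J,\pi}=1 \tag{G}
\]
for all $J\neq\emptyset$ and all $\sigma\in\Pi(\setminus J)$ with blocks of size at most $r$. For $r\ge d-1$, the only solution is $\cL_J=\PD$, and this method has $\|\cH_J\|=2F_{|J|}$ for $J\neq\emptyset$.
\item[(iii)] For every $r\ge1$,
\[
\log_2\big((r+1)!\big)\ \le\ \Lambda_r\ \le\ C\log_2\big((r+1)!\big).
\]
\item[(iv)] For $1\le r\le d$, the infimum of $\max_J\|\cH_J\|$ over regular methods satisfying (P6)$_r$ lies between $(r/(2e))^d$ and $(Cr)^d$.
\end{enumerate}
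\end{thm}

\begin{proof}
We use items (1)--(6) of Proposition \ref{prop_main} below.

Part (i) follows from (1) and (2), because (G) for $r=1$ is the normalization in (L). The number of parameters is $\sum_{J\ne\emptyset}(b_{d-|J|}-1)$, and $\sum_k\binom dkb_k=b_{d+1}$.

The criterion in (ii) is (2). If $r\ge d-1$, then (G) applies to all $\sigma$. Downward induction shows that the coarsest partition has coefficient $1$ and all others have coefficient $0$. Now $\|\cL_J\|=1$, so (D) gives $\|\cH_J\|\le1+\sum_{K\subset J}\|\cH_K\|$, and $\|\cH_J\|\le\gamma_{|J|}$ by \eqref{eq_gamma}. This method satisfies (P6)$_d$, so (3) with $\sigma=\{D\}$ gives equality.

Part (iii) follows from (4) and (5), since $q\lceil\log_2q\rceil\le4\log_2(q!)$ for $q\ge2$.

The upper bound in (iv) is (6). For the lower bound, apply (3) to a partition into $l=\lceil d/r\rceil\le2d/r$ blocks of size at most $r$. A multinomial coefficient with $l$ parts is at most $l^d$, so $\|\cH_D\|\ge\prod_B|B|!\ge d!/l^d\ge(r/(2e))^d$.
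\end{proof}

\begin{rem}
Parts (ii) and (iii) describe the cost of consistency with PD. Consistency for all groups forces factorial growth in the order of the term. Any bound on the group size permits exponential growth, and the resulting estimate holds for all distributions, whether $r$-grouped or not. Comparison with (iv) shows that the factor $\log r$ is the cost of a bound that does not involve $d$.
\end{rem}

\begin{rem}\label{rem_credit}
Recursions like (D) are known for constructing orthogonal idempotents in left regular band algebras \cite{Sa,AM}. The proof of (i) follows the pattern of Chentsov's invariance arguments \cite{Ch} and uses the description of permutation-invariant tensors by set partitions \cite{Jo}. Linear combinations of the $\mu_\pi$ are the setting of the Lancaster and Streitberg interaction measures \cite{St}. Our use of roots of unity is adapted from Good's formula for cumulants \cite{Go}.
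\end{rem}

For a method given by (L), put $\nu_J:=\sum_\pi c_{J,\pi}\mu_\pi$ and $\nu_\emptyset:=\mu$. Thus $\cL_J$ integrates the variables outside $J$ against $\nu_J$.

\begin{prop}\label{prop_main}
Let $q:=r+1$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item The regular methods are exactly those given by (L) and (D), and the coefficients are unique.
\item For a regular method, (P6)$_r$, (G), and the following condition are equivalent: $\nu_J=\mu_{\setminus J}$ for all $J$ and all $r$-grouped $\mu$.
\item If a regular method satisfies (P6)$_r$ and $\sigma\in\Pi(D)$ has blocks of size at most $r$, then $\|\cH_J\|\ge\prod_{B\in\sigma}\gamma_{|J\cap B|}$.
\item $\Lambda_r\ge\log_2(q!)$.
\item For every $d$, some regular method satisfies (P6)$_r$ and, for all $J$,
\[\|\cH_J\|\le\big(2^{104}q\lceil\log_2q\rceil\big)^{|J|}.\]
\item For every $d$, some regular method satisfies (P6)$_r$ and $\max_J\|\cH_J\|\le(2^{107}r)^d$.
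\end{enumerate}
\end{prop}

\begin{rem}
The numerical constants were chosen to make the estimates easy to check. They establish the orders of growth and are far too large for numerical use.
\end{rem}

\section{Examples}\label{sec_ex}
\subsection{PD-based Proper Decomposition}
The choice $\cL_J=\PD$ is called PD-based proper in \cite{IM}, where it is one example among several. Part (ii) characterizes it: it is the only regular method for which the terms within $J$ sum to the PD function whenever $\mathbf X_J$ and $\mathbf X_{\setminus J}$ are independent. Its norms for orders $1,2,3,4,5$ are $2,6,26,150,1082$. The proof of (ii) shows that these are the largest norms that (D) can produce from operators of norm one.

For a product $g_J=\prod_{j\in J}g_j(x_j)$, property (P3) reads $g_J=\sum_{K\subseteq J}\mu(g_{J\setminus K})\cH_Kg_K$. This is the relation defining Wick products (see \cite{AT}), so the method extends the Wick expansion to all bounded functions.

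\subsection{Decomposition Based on Product Marginals}
Take $\nu_J=m_{\setminus J}$ for $J\ne\emptyset$, and put $\mathcal C_J:=\prod_{j\in J}(I-\E_{\{\{j\}\}})$. The operators $\mathcal C_J\cL_J$ are the classical ANOVA projections for $m_D$. The centered operators $(I-\E)\mathcal C_J\cL_J$, together with $\E$, satisfy (P1)--(P5). By Proposition \ref{prop_fixed}, they are the $\cH_J$. Hence $\|\cH_J\|\le2^{|J|+1}$ and $\Lambda_1\le4$. For $d\ge3$, this ID fails (P6)$_2$.

\subsection{Low Dimensions}
For $d=2$, there is exactly one regular method. For $d=3$, each main effect has one parameter; for example, $\nu_{\{1\}}=t\mu_{23}+(1-t)\mu_2\otimes\mu_3$. For $d=4$, there are $22$ parameters. Here (P6)$_2$ no longer forces PD, because
\[
\nu_{\{1\}}=\mu_{23}\otimes\mu_4+\mu_{24}\otimes\mu_3+\mu_{34}\otimes\mu_2-2m_{\{2,3,4\}}
\]
satisfies (G) for $r=2$.

\subsection{Methods That Are Not Regular}
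Let $d\ge2$. Neither (P7) nor (P8) can be omitted when deriving (P6). The method generated by $\cL_Jg=g|_{\x_{\setminus J}=0}$ satisfies (P1)--(P5) and (P8), but not (P6). Next, let $\tilde\mu_j$ be the normalization of $\mu_j+\sum_a\mu_j(\{a\})^2\delta_a$, and let $\cL_J$ integrate against $\bigotimes_{j\notin J}\tilde\mu_j$. The resulting method satisfies (P1)--(P5) and (P7), but fails (P6) for independent biased coins.

ALE also lies outside the classification, since it uses the ordering of feature values and is not defined on all bounded functions.

\section{Proof}\label{sec_proof}
We now prove Proposition \ref{prop_main}. For a method given by (L) and (D), we repeatedly use
\begin{equation}\label{eq_factor}
\cH_J(uh)=\nu_J(h)\,\cH_Ju\qquad(u\in V_J,\ h\in V_{\setminus J}),
\end{equation}
which holds because $\cL_J(uh)=\nu_J(h)u$.

\subsection{Classification: Items (1) and (2)}
\begin{lem}\label{lem_rigid}
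Linear operators $T^\mu:V_D\to V_D$ satisfy (P7) and (P8) if and only if $T=\sum_{S\subseteq D}\sum_{\pi\in\Pi(S)}c_\pi\E_\pi$ for constants $c_\pi$. These constants are unique.
\end{lem}

\begin{proof}
Each $\E_\pi$ satisfies (P7) and (P8). At $(\xi,\x^*)$, the kernels of the $\E_\pi$ are mutually singular: almost surely, $S$ is the set of coordinates in $[0,1]$, and $\pi$ is their pattern of equalities. This proves uniqueness.

Now let $T$ satisfy (P7) and (P8), with kernels $\kappa^\mu_\x$. Property (P7) says that $\phi_*\kappa_\x^\mu=\kappa_{\phi(\x)}^{\phi_*\mu}$. Fix $n\ge d$. Call $(\y^0,\dots,\y^n)$ \emph{tie-free} if each set $Y_j:=\{y^0_j,\dots,y^n_j\}$ has $n+1$ elements. For such a configuration, let $\kappa$ be the kernel at $\x=\y^0$ and $\mu=n^{-1}\sum_{i=1}^n\delta_{\y^i}$.

The increasing homeomorphism $\phi_j(t)=t+\frac12\operatorname{dist}(t,Y_j)$ has fixed set $Y_j$. Acting on coordinate $j$, it preserves $\kappa$, and hence the $j$th marginal of $|\kappa|$. Each component of $\R\setminus Y_j$ is a disjoint union of intervals $\phi_j^k([a,\phi_j(a)))$, $k\in\mathbb Z$. These intervals have equal mass, which must be zero. Therefore
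\[
\kappa=\sum_{\mathbf i\in\{0,\dots,n\}^D}w(\mathbf i)\,\delta_{(y_1^{i_1},\dots,y_d^{i_d})}.
\]
Any two tie-free configurations are related by coordinatewise bijections that move finitely many points, so $w$ depends only on $n$. Reordering $\y^1,\dots,\y^n$ does not change $\kappa$. Hence $w(\mathbf i)$ depends only on $S=\{j:i_j\ne0\}$ and the partition of $S$ by equal values of $i_j$.

For $\pi\in\Pi(S)$, the kernel of $\E_\pi$ gives weight $n^{-|\pi|}$ to those $\mathbf i$ whose set is $S$ and whose partition is at least $\pi$, and weight zero to the others. By triangularity, there are constants $c^{(n)}_\pi$ with $T=\sum c_\pi^{(n)}\E_\pi$ at all tie-free configurations of size $n$.

For any $\mu$ and $\x$, there are tie-free configurations of sizes $n=d,d+1,\dots$ with $\y^0=\x$ whose empirical measures converge weakly to $\mu$; perturb a typical independent sample. First apply this to $(\xi,\x^*)$. By linear independence, there are bounded continuous $g_\sigma$ with $\E^\xi_\pi g_\sigma(\x^*)=\delta_{\pi\sigma}$. Along the sequence, the matrix $(\E_\pi g_\sigma(\x^*))$ tends to the identity and $Tg_\sigma(\x^*)$ converges. Thus $c_\pi^{(n)}$ has a limit $c_\pi$. Passing to the limit for arbitrary $(\mu,\x)$ gives the representation for bounded continuous $g$. Such functions determine the kernels.
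\end{proof}

\paragraph{(1)}
The operators (L) satisfy (P2)* and (P3)*, so (D) gives (P1)--(P5). Each $\cH_J$ is a linear combination of operators $\E_\pi$, so the method is regular. The term $\cP_J\cL_J$ involves only partitions of proper supersets of $\setminus J$. Hence $c_{J,\pi}$ is the coefficient of $\E_\pi$ in $\cH_J$, which is unique.

Conversely, let the method be regular. By Lemma \ref{lem_rigid} and $\cH_J=\PD\cH_J$, the operator $\cH_J$ is a linear combination of $\E_\pi$ with $\pi\in\Pi(S)$ and $S\supseteq\setminus J$. Let $\cL_J$ be the part with $S=\setminus J$. Then $(\cH_J-\cL_J)V_D\subseteq V_{<J}$. For $g\in V_J$, we have $\cL_Jg=(\sum_\pi c_{J,\pi})g$, while $\cH_Jg-g\in V_{<J}$ by (P3). Since $V_J\ne V_{<J}$, the coefficients sum to one. Proposition \ref{prop_fixed} now gives (D).

\paragraph{(2)}
Assume (P6)$_r$, and let $\mu$ be $r$-grouped. Replacing $\mu$ by $m_J\otimes\mu_{\setminus J}$ leaves $\nu_J$ unchanged and makes (P6)$_r$ applicable to $J$. For $u\in V_J$ and $h\in V_{\setminus J}$, applying (P6)$_r$ to $uh$ gives $(\nu_J(h)-\mu(h))u\in V_{<J}$. Hence $\nu_J=\mu_{\setminus J}$.

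Conversely, suppose that $\nu_K=\mu_{\setminus K}$ for all $K$ and that $\mu=\mu_J\otimes\mu_{\setminus J}$. Then $\cL_K=\cL_K\PD$ for $K\subseteq J$, and Proposition \ref{prop_fixed} gives the identity in (P6)$_r$.

It remains to compare with (G). If $\mu_{\setminus J}=\mu_\sigma$, then $\mu_\pi=\mu_{\pi\wedge\sigma}$, so
\[
\nu_J=\sum_{\tau\le\sigma}e_\tau\mu_\tau,\qquad e_\tau:=\sum_{\pi\wedge\sigma=\tau}c_{J,\pi},\qquad
\sum_{\tau\le\tau'\le\sigma}e_{\tau'}=\sum_{\pi\ge\tau}c_{J,\pi}.
\]
Let the blocks of $\sigma$ have size at most $r$. Under (G), the last sum is one for every $\tau\le\sigma$. Thus $e_\sigma=1$ and all other $e_\tau$ vanish, so $\nu_J=\mu_{\setminus J}$. For the converse, extend $\sigma$ to $D$ by singletons and take $\mu=\xi^\sigma$. The measures $\mu_\tau$, $\tau\le\sigma$, are then mutually singular. Hence $\nu_J=\mu_{\setminus J}$ forces $e_\sigma=1$, which is (G).

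\subsection{Lower Bounds: Items (3) and (4)}
Let $\chi_T(\x):=(-1)^l$, where $l$ is the number of distinct values in $[0,1]$ among the $x_j$, $j\in T$. Then $\chi_T(\x^*)=1$. Suppose that the marginals $\mu_j$ have no atoms, and let $T\subseteq\setminus J$. For each fixed $\x_J$, the coordinates drawn from $\mu_\pi$ almost surely avoid the entries of $\x_J$. Therefore $\cL_J\chi_{J\cup T}=\nu_J(\chi_T)\chi_J$ everywhere, and
\begin{equation}\label{eq_chi}
\cH_J\chi_{J\cup T}=\nu_J(\chi_T)\,\cH_J\chi_J .
\end{equation}

\paragraph{(3)}
Take $\mu=\xi^\sigma$ and $a_J:=\cH_J\chi_J(\x^*)$. By (P3), \eqref{eq_chi}, and item (2),
\[
1=\sum_{K\subseteq J}(-1)^{\#\{B\in\sigma\,:\,B\cap(J\setminus K)\ne\emptyset\}}\,a_K\qquad(J\subseteq D).
\]
This triangular system has a unique solution. If we substitute $a_K=\prod_B\gamma_{|K\cap B|}$, the sum factors over the blocks, and each factor is one by \eqref{eq_gamma}. This proves (3).

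\paragraph{(4)}
Let $\Lambda$ be admissible in the definition of $\Lambda_r$, and choose a corresponding method in dimension $d$. Take $\mu=\xi$ and put
\[
\beta:=\frac{\ln2}{d},\qquad \varepsilon:=\frac{(\ln2)^q}{q!},\qquad
g_S:=\sum_{T\subseteq S}\beta^{|T|}(1-\beta)^{|S|-|T|}\chi_T .
\]
Let $|J|=k$. By (P2), $\cH_J\chi_T=0$ unless $J\subseteq T$. Hence \eqref{eq_chi} gives
\[
\cH_Jg_D=\beta^k\,\nu_J(g_{\setminus J})\,\cH_J\chi_J .
\]
Write $g_{\setminus J}=h'+h''$, where $h'$ collects the terms with $|T|\le r$. A union bound gives $\|h''\|_\infty\le\binom dq\beta^q\le\varepsilon$.

The $T$-marginal of $\nu_J$ depends only on $\mu_T$. For $|T|\le r$, the distribution $\mu_T\otimes m_{\setminus T}$ is $r$-grouped, so this marginal equals $\mu_T$ by item (2). Thus $\nu_J(h')=\mu(h')$. Also, $\chi_T=-1$ almost surely for $T\ne\emptyset$, so
\[
\mu(g_{\setminus J})=2(1-\beta)^{d-k}-1=:\eta_{d,k}.
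\]
Consequently, $\nu_J(g_{\setminus J})=\nu_J(h)$ for $h:=h''-\mu(h'')+\eta_{d,k}$. By \eqref{eq_factor},
\[
\|\cH_Jg_D\|_\infty=\beta^k\|\cH_J(\chi_Jh)\|_\infty\le(\beta\Lambda)^k(2\varepsilon+|\eta_{d,k}|).
\]
Since $\sum_J\cH_Jg_D(\x^*)=g_D(\x^*)=1$, we obtain
\[
1\le\sum_{k=0}^d\frac{(\Lambda\ln2)^k}{k!}\,(2\varepsilon+|\eta_{d,k}|).
\]
Here $|\eta_{d,k}|\le1$, and $\eta_{d,k}\to0$ as $d\to\infty$ for each $k$. Dominated convergence gives $1\le2\varepsilon\,2^\Lambda$. As $2(\ln2)^q<1$, it follows that $2^\Lambda\ge q!$.

\subsection{Upper Bounds: Items (5) and (6)}
When $\nu_J$ is chosen according to $|J|$, solving (D) amounts to inverting a triangular matrix. We will alter the matrix of PD-based proper, without changing it at any $r$-grouped distribution, so that its inverse becomes small.

\subsubsection{An Algebra of Signed Measures}
Let $\cM$ be the finite-dimensional real span of the maps $\mu\mapsto\mu_\pi$, $\pi\in\Pi(D)$. For $a\in\cM$, let $a_S$ be its marginal on $S$, with $a_\emptyset$ its total mass. Let $\|\cdot\|$ denote the supremum over $\mu$ of the total variation norm.

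Given $\mu$, write $u_T:=\prod_{j\in T}u_j(x_j)$, where the $u_j$ are bounded and $\mu_j(u_j)=0$. These functions span all indicators of rectangles, so they determine finite signed measures. Define dilations and products by
\[
a[t](u_T):=t^{|T|}a(u_T),\qquad (ab)(u_T):=\sum_{S\subseteq T}a(u_S)\,b(u_{T\setminus S}).
\]
These exist in $\cM$. Indeed, with $t_0:=1-t_1-\dots-t_l$, evaluation on $u_T$ shows that
\[
\prod_{i=1}^la_i[t_i]=\sum_{A_0\sqcup\dots\sqcup A_l=D}\Big(\prod_{i=0}^lt_i^{|A_i|}\Big)\,m_{A_0}\otimes(a_1)_{A_1}\otimes\dots\otimes(a_l)_{A_l}.
\]
The same formula gives
\begin{equation}\label{eq_convex}
\Big\|\prod_{i=1}^la_i[t_i]\Big\|\le\prod_{i=1}^l\|a_i\|\qquad\text{if }t_0,\dots,t_l\ge0.
\end{equation}

Writing $a[t]=\sum_nt^na^{(n)}$ makes $\cM=\bigoplus_{n=0}^d\cM_n$ a graded commutative algebra with unit $1=m_D$ and $\cM_0=\R1$. Parts of degree above $d$ are zero. Elements of $\cM_{>n}:=\bigoplus_{i>n}\cM_i$ have zero marginals on sets of size at most $n$. The elements that vanish at every $r$-grouped $\mu$ form a graded ideal $\cN=\bigoplus_{n\ge1}\cN_n$.

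For $h\in\cM_n$, define, with $0^0=1$,
\[
p(h):=n^{-n}\min\{\|a\|:a\in\cM,\ a-h\in\cM_{>n}\}.
\]
For $h\in\cN_n$, define $p_0(h)\ge p(h)$ in the same way, with $a$ restricted to $\cN$. These are norms, and
\begin{equation}\label{eq_marg}
\|h_T\|\le n^np(h)\qquad(|T|=n).
\end{equation}
Let $M\in\cM$ be the map $\mu\mapsto\mu$, and let $\omega:=e^{2\pi\mathrm i/q}$. In the complexification of $\cM$, put
\[
Q:=\prod_{\alpha=1}^{r}M[\omega^\alpha],\qquad N:=MQ.
\]
Conjugation permutes the factors, so $Q$ and $N$ are real. The next lemma shows in particular that $Q$ is an inverse of $M$ modulo $\cN$.

\begin{lem}\label{lem_norm}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] For homogeneous $h$ and $h'$, $p(hh')\le p(h)p(h')$. If $h\in\cN$, then also $p_0(hh')\le p_0(h)p(h')$.
\item[(b)] $p(a^{(n)})\le(4/n)^n\|a\|$ for all $a\in\cM$.
\item[(c)] $N^{(n)}\in\cN$, and each of $p(M^{(n)})$, $p(Q^{(n)})$, and $p_0(N^{(n)})$ is at most $(2q/n)^n$.
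\item[(d)] If $h\in\cN_n$ and $l\ge n$, there is $\rho\in\cN$ with $\rho-h\in\cM_{>l}$ and $\|\rho\|\le8^ln^np_0(h)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The case of degree zero is immediate. For degrees $n,n'\ge1$, let $a,a'$ attain the minima and put $t=n/(n+n')$. The element $t^{-n}(1-t)^{-n'}a[t]\,a'[1-t]$ equals $hh'$ modulo $\cM_{>n+n'}$, and it lies in $\cN$ if $a$ does. Apply \eqref{eq_convex}.

(b) The element $\frac{4^n}{2\pi}\int_0^{2\pi}\cos(n\theta)\,a[(1+\cos\theta)/2]\,d\theta$ equals $a^{(n)}$ modulo $\cM_{>n}$ and has norm at most $4^n\|a\|$.

(c) The bound for $M$ follows from (b). Put
\[
t_\alpha(\theta):=\frac{1+\cos(\theta+2\pi\alpha/q)}q,\qquad a_\theta:=\prod_{\alpha=0}^rM[t_\alpha(\theta)].
\]
The $t_\alpha$ are nonnegative and sum to one, so $\|a_\theta\|\le1$. The part $a_\theta^{(l)}$ is a trigonometric polynomial of degree at most $l$, in which $e^{\pm\mathrm il\theta}$ has coefficient $(2q)^{-l}N^{(l)}$. Hence
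\[
a:=\frac{(2q)^n}{2\pi}\int_0^{2\pi}\cos(n\theta)\,a_\theta\,d\theta
\]
equals $N^{(n)}$ modulo $\cM_{>n}$, and $\|a\|\le(2q)^n$. Omitting the factor $\alpha=0$ gives the bound for $Q$.

It remains to show that $a\in\cN$. Let $\mu=\mu_\sigma$, with blocks of size at most $r$. The factorization $M(u_T)=\prod_{B\in\sigma}M(u_{T\cap B})$ is preserved by dilations and products, so it holds for $a_\theta$. Each factor $a_\theta(u_{T\cap B})$ has degree at most $r<q$ and period $2\pi/q$, so it is constant in $\theta$. Thus $a$ vanishes at $\mu$.

(d) Let $a\in\cN$ attain the minimum for $h$. For $0\le i\le l$, let $\zeta_i$ be the coefficient of $t^n$ in the Lagrange polynomial $\prod_{0\le j\le l,\,j\ne i}(lt-j)/(i-j)$. Then $\sum_i\zeta_i(i/l)^k=\delta_{kn}$ for $k\le l$, and
\[
|\zeta_i|\le\frac{\prod_{j\ne i}(l+j)}{i!\,(l-i)!}\le\binom{2l}l\binom li .
\]
Hence $\sum_i|\zeta_i|\le8^l$, and we may take $\rho:=\sum_i\zeta_i\,a[i/l]$.
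\end{proof}

\subsubsection{Triangular Matrices}
Call an upper triangular matrix $\mathsf A$ \emph{graded} if $\mathsf A_{kn}\in\cM_{n-k}$ for $k\le n$. For $s>0$, put
\[
|\mathsf A|_s:=\max_k\sum_{n\ge k}p(\mathsf A_{kn})\,s^{n-k}.
\]
If the entries lie in $\cN$, define $|\mathsf A|^0_s$ using $p_0$. Lemma \ref{lem_norm}(a) gives $|\mathsf{AB}|_s\le|\mathsf A|_s|\mathsf B|_s$ and $|\mathsf{AB}|^0_s\le|\mathsf A|^0_s|\mathsf B|_s$. For an interval $\Gamma$ of integers, let $\mathsf T_\Gamma(a)$ be the graded matrix with entries $a^{(n-k)}$ for $k\le n$ in $\Gamma$. Then $\mathsf T_\Gamma(a)\mathsf T_\Gamma(b)=\mathsf T_\Gamma(ab)$.

\begin{lem}\label{lem_dyadic}
If $\ell=|\Gamma|$ is a power of two, there is a graded matrix $\mathsf U_\Gamma$ with unit diagonal such that $\mathsf E_\Gamma:=\mathsf U_\Gamma-\mathsf T_\Gamma(M)$ has entries in $\cN$ and, for all $s>0$,
\[
\max\big(|\mathsf U_\Gamma^{-1}|_s,\ 1+|\mathsf E_\Gamma|_s^0\big)\le(2+4qs/\ell)^{4\ell}.
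\]
\end{lem}

\begin{proof}
For $\ell=1$, take $\mathsf U_\Gamma=1$. Otherwise, split $\Gamma$ into its lower and upper halves $\Gamma_1,\Gamma_2$. Let $\mathsf Y$ be the upper right block of $\mathsf T_\Gamma(M)$, and define
\[
\mathsf X:=\begin{pmatrix}0&\mathsf T_{\Gamma_1}(Q)\mathsf Y\\0&0\end{pmatrix},\qquad
\mathsf U_\Gamma:=\operatorname{diag}(\mathsf U_{\Gamma_1},\mathsf U_{\Gamma_2})(1+\mathsf X).
\]
Since $\mathsf X^2=0$ and $MQ=N$,
\begin{align*}
\mathsf U_\Gamma^{-1}&=(1-\mathsf X)\operatorname{diag}(\mathsf U_{\Gamma_1}^{-1},\mathsf U_{\Gamma_2}^{-1}),\\
\mathsf E_\Gamma&=\operatorname{diag}(\mathsf E_{\Gamma_1},\mathsf E_{\Gamma_2})(1+\mathsf X)+\begin{pmatrix}0&\mathsf T_{\Gamma_1}(N-1)\mathsf Y\\0&0\end{pmatrix}.
\end{align*}
Thus the entries of $\mathsf E_\Gamma$ lie in $\cN$.

Put $\psi_\ell:=(1+2qs/\ell)^\ell$. From $\binom\ell n\ge(\ell/n)^n$, we get $\sum_{n=1}^\ell(2qs/n)^n\le\psi_\ell-1$. By Lemma \ref{lem_norm}(c), $|1\pm\mathsf X|_s\le1+\psi_\ell(\psi_\ell-1)\le\psi_\ell^2$, and the last matrix above has $|\cdot|_s^0\le(\psi_\ell-1)^2\le\psi_\ell^2-1$. Hence the maximum in the statement is at most $\psi_\ell^2$ times the larger of the corresponding maxima for $\Gamma_1$ and $\Gamma_2$. By induction, it is at most
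\[
\prod_{0\le i<\log_2\ell}\psi_{\ell/2^i}^2\le\prod_{i\ge0}\big(2^i(1+2qs/\ell)\big)^{2\ell/2^i}=(2+4qs/\ell)^{4\ell}.\qedhere
\]
\end{proof}

\subsubsection{The Method}
Fix an integer $L\ge1$. Divide the nonnegative integers into intervals as follows. The integers below $2L$ are singletons. For $\ell=2,4,8,\dots$, the range $[L\ell,2L\ell)$ is cut into $L$ intervals of length $\ell$. Retain the intervals that meet $\{0,\dots,d\}$. If $k$ lies in an interval $\Gamma$ of length $\ell$, then
\begin{equation}\label{eq_blocks}
k+1\le2L\ell,\qquad\text{and}\qquad k\ge L\ell\ \text{ if }\ell\ge2.
\end{equation}

For $k\in\Gamma$, apply Lemma \ref{lem_norm}(d) with $l=4\ell$ to each entry to the right of the diagonal in row $k$ of $\mathsf E_\Gamma$, and add the results. This gives $\rho_k\in\cN$ such that $\rho_k^{(i)}=(\mathsf E_\Gamma)_{k,k+i}$ when $k+i\in\Gamma$, and $\rho_k^{(i)}=0$ for all other $i\le4\ell$. If $\ell=1$, then $\rho_k=0$. Lemma \ref{lem_dyadic} with $s=\ell$ gives
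\begin{equation}\label{eq_rho}
\|\rho_k\|\le8^{4\ell}(2+4q)^{4\ell}\le(40q)^{4\ell}.
\end{equation}
Define
\[
G_k:=M+\rho_k,\qquad \nu_J:=(G_{|J|})_{\setminus J}.
\]
Each $G_k$ has mass one, and $G_0=M$. By items (1) and (2), this choice defines a regular method satisfying (P6)$_r$.

Let $\mathsf G$ be the graded matrix with $\mathsf G_{kn}:=G_k^{(n-k)}$. It has unit diagonal, and its inverse $\mathsf W$ is graded. We claim that, for $|J|=n$ and $g\in V_J$,
\begin{equation}\label{eq_closed}
\cH_Jg=\sum_{K\subseteq J}\mathcal C_K\int g(\,\cdot\,,\y_{J\setminus K})\,(\mathsf W_{|K|,n})_{J\setminus K}(d\y_{J\setminus K}),
\end{equation}
where $\mathcal C_K=\prod_{j\in K}(I-\E_{\{\{j\}\}})$ has norm at most $2^{|K|}$.

Both sides have kernels, so it suffices to test $g=u_T$ for $T\subseteq J$. The summand indexed by $K$ vanishes unless both $K\subseteq T$ and $J\setminus K\subseteq T$. Thus both sides vanish for $T\subset J$. For $T=J$, the claim is $\cH_Ju_J=\sum_{K\subseteq J}\mathsf W_{|K|,n}(u_{J\setminus K})u_K$. By (P3), \eqref{eq_factor}, and induction on $n$,
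\begin{align*}
\cH_Ju_J&=u_J-\sum_{J'\subset J}\mathsf G_{|J'|,n}(u_{J\setminus J'})\sum_{K\subseteq J'}\mathsf W_{|K|,|J'|}(u_{J'\setminus K})\,u_K\\
&=u_J-\sum_{K\subset J}\ \sum_{l=|K|}^{n-1}(\mathsf W_{|K|,l}\mathsf G_{ln})(u_{J\setminus K})\,u_K .
\end{align*}
Since $\mathsf{WG}=1$, this proves \eqref{eq_closed}.

\subsubsection{Estimates}
Put $\lambda:=4qL$ and $w_{kn}:=\lambda^{k-n}n!/k!$ for $k\le n$, so that $w_{kl}w_{ln}=w_{kn}$. Write $\mathsf G=\mathsf U+\mathsf R$, where $\mathsf U$ is block diagonal with blocks $\mathsf U_\Gamma$ and $\mathsf R$ is strictly block upper triangular.

Let $k\in\Gamma$ and $\ell=|\Gamma|$. For $n\in\Gamma$ with $n\ge k$, \eqref{eq_blocks} gives $w_{kn}\le(\ell/(2q))^{n-k}$. By Lemma \ref{lem_dyadic} with $s=\ell/(2q)$,
\begin{equation}\label{eq_U}
\sum_np\big((\mathsf U^{-1})_{kn}\big)w_{kn}\le2^{8\ell},\qquad \sum_{n\in\Gamma}p\big((\mathsf E_\Gamma)_{kn}\big)w_{kn}\le2^{8\ell}.
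\end{equation}
Also by \eqref{eq_blocks},
\begin{equation}\label{eq_series}
\sum_{i\ge0}\frac{(2q)^i}{i!}w_{k,k+i}=\Big(1-\frac1{2L}\Big)^{-k-1}\le4^\ell .
\end{equation}
For $k+i\notin\Gamma$, we have $\mathsf R_{k,k+i}=M^{(i)}+\rho_k^{(i)}$, and the second term vanishes unless $i>4\ell$. Lemma \ref{lem_norm}(b), \eqref{eq_rho}, and $q\ge2$ therefore give
\[
p(\mathsf R_{k,k+i})\le\frac{(2q)^i}{i!}\Big(1+(2/q)^{4\ell}(40q)^{4\ell}\Big)\le2^{26\ell}\,\frac{(2q)^i}{i!}.
\]
Together with \eqref{eq_series}, this yields
\begin{equation}\label{eq_R}
\sum_np(\mathsf R_{kn})w_{kn}\le2^{28\ell}.
\end{equation}

Now fix a column $n\ge1$. Put $v_k:=p(\mathsf W_{kn})w_{kn}$ for $k\le n$ and $v_k:=0$ for $k>n$. The identity $\mathsf W=\mathsf U^{-1}(1-\mathsf{RW})$, together with \eqref{eq_U} and \eqref{eq_R}, implies
\[
\max_{k\in\Gamma}v_k\le2^{8\ell}\Big(1+2^{28\ell}\max_{k>\max\Gamma}v_k\Big)\le2^{37\ell}\max\Big(1,\max_{k>\max\Gamma}v_k\Big).
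\]
The intervals that meet $\{0,\dots,n\}$ have total length at most $2n$. Iterating from right to left gives $v_k\le2^{74n}$. Since $i^i\le e^ii!$, it follows that
\[
\binom nk(n-k)^{n-k}p(\mathsf W_{kn})\le2^{74n}(e\lambda)^{n-k}.
\]
We insert this into \eqref{eq_closed} and use \eqref{eq_marg}. As $\cH_J=\cH_J\cL_J$, we obtain, for $|J|=n\ge1$,
\begin{equation}\label{eq_final}
\|\cH_J\|\le2^{74n}(2+e\lambda)^n\|\nu_J\|\le2^{74n}(12qL)^n\|\nu_J\|.
\end{equation}
The case $J=\emptyset$ is immediate. Below, $\ell\le n$ is the length of the interval containing $n$.

\paragraph{(5)}
Take $L=\lceil\log_2q\rceil$. If $\ell=1$, then $\|\nu_J\|=1$. Otherwise, $q^\ell\le2^{L\ell}\le2^n$ by \eqref{eq_blocks}, so \eqref{eq_rho} gives $\|\nu_J\|\le1+80^{4n}\le2^{26n}$. By \eqref{eq_final}, $\|\cH_J\|\le(2^{104}qL)^n$.

\paragraph{(6)}
Take $L=1$. Testing on the functions $u_T$ shows that
\[
\nu_J=\sum_{T\subseteq\setminus J}(\mathsf G_{n,n+|T|})_T\otimes m_{\setminus(J\cup T)}.
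\]
By \eqref{eq_U}--\eqref{eq_R} and Lemma \ref{lem_norm}(c), $p(\mathsf G_{n,n+i})w_{n,n+i}\le2^{28\ell}$. Hence $i^ip(\mathsf G_{n,n+i})\le2^{28n}(e\lambda)^i$, and \eqref{eq_marg} gives $\|\nu_J\|\le2^{28n}(1+e\lambda)^{d-n}$. By \eqref{eq_final}, $\|\cH_J\|\le2^{102d}(12q)^d\le(2^{107}r)^d$. This completes the proof of Proposition \ref{prop_main}. \qed

\section{Conclusion}\label{sec_concl}
We determined all interaction decompositions that are label invariant and continuous. For these methods, consistency with PD is a consequence of the other requirements, and consistency for arbitrary independent groups characterizes PD-based proper. The norms of that method grow factorially with the order of the term. If consistency is required only for groups of at most $r$ features, the growth can be reduced to $\Lambda^{|J|}$ in every dimension, and the optimal $\Lambda$ has order $r\log(r+1)$.

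The leading constant of $\Lambda_r$ remains open. So does the classification under increasing recodings alone, which would be the appropriate setting for order-based methods such as ALE.

\begin{thebibliography}{99}
\bibitem{AM} M. Aguiar and S. Mahajan (2017). \emph{Topics in Hyperplane Arrangements}. American Mathematical Society.
\bibitem{AZ} D. W. Apley and J. Zhu (2020). Visualizing the effects of predictor variables in black box supervised learning models. \emph{J. R. Stat. Soc. B} 82, 1059--1086.
\bibitem{AKI} R. Asashiba, R. Kozuma, and H. Iwasawa (2025). midr: Learning from black-box models by maximum interpretation decomposition. arXiv:2506.08338.
\bibitem{AT} F. Avram and M. S. Taqqu (1987). Noncentral limit theorems and Appell polynomials. \emph{Ann. Probab.} 15, 767--775.
\bibitem{Ba} H. Baniecki, G. Casalicchio, B. Bischl, and P. Biecek (2024). On the robustness of global feature effect explanations. arXiv:2406.09069.
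\bibitem{Ch} N. N. Chentsov (1982). \emph{Statistical Decision Rules and Optimal Inference}. American Mathematical Society.
\bibitem{Fe} B. Ferrere, N. Bousquet, F. Gamboa, and J.-M. Loubes (2026). A structural characterization of generalized functional ANOVA. arXiv:2605.18422.
\bibitem{Fr} J. H. Friedman (2001). Greedy function approximation: A gradient boosting machine. \emph{Ann. Statist.} 29, 1189--1232.
\bibitem{GS} A. Gevaert and Y. Saeys (2024). Unifying attribution-based explanations using functional decomposition. arXiv:2412.13623.
\bibitem{Go} I. J. Good (1975). A new formula for cumulants. \emph{Math. Proc. Cambridge Philos. Soc.} 78, 333--337.
\bibitem{Ha} F. R. Hampel (1971). A general qualitative definition of robustness. \emph{Ann. Math. Statist.} 42, 1887--1896.
\bibitem{Ho} G. Hooker (2007). Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. \emph{J. Comput. Graph. Statist.} 16, 709--732.
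\bibitem{Il} M. Il Idrissi, N. Bousquet, F. Gamboa, B. Iooss, and J.-M. Loubes (2023). Hoeffding decomposition of black-box models with dependent inputs. arXiv:2310.06567.
\bibitem{IM} H. Iwasawa and Y. Matsumori (2024). Interaction decomposition of a prediction function. arXiv:2402.08239.
\bibitem{Jo} V. F. R. Jones (1994). The Potts model and the symmetric group. In \emph{Subfactors}, World Scientific, 259--267.
\bibitem{KSWW} F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski, and H. Wo\'zniakowski (2010). On decompositions of multivariate functions. \emph{Math. Comp.} 79, 953--966.
\bibitem{Sa} F. V. Saliola (2007). The quiver of the semigroup algebra of a left regular band. \emph{Internat. J. Algebra Comput.} 17, 1593--1610.
\bibitem{St} B. Streitberg (1990). Lancaster interactions revisited. \emph{Ann. Statist.} 18, 1878--1885.
\end{thebibliography}

\end{document}
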